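# The Price of Staleness: Matching Bounds for Two-Circuit Convex Training under Heavy or Linear Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-circuit training pairs a fast circuit, whose gradients are current but distorted, with an anchor, whose gradients are exact but $K$ steps late. We study what the pair can achieve on smooth, strongly convex objectives with condition number $\kappa\ge120$, in unrestricted dimension. Suppose the squared error of each fast gradient is at most $1-\rho$ times the squared gradient norm. Under heavy compression, $\rho\le1/(144\log_2^2(2K))$, the optimal number of steps to relative accuracy $\varepsilon\le1/4$ is

$$\Theta\Big(\min\big\{K\sqrt\kappa,\ \sqrt{K\kappa/\rho},\ \kappa/\rho\big\}\log\tfrac1\varepsilon\Big).$$

In the middle regime, delay costs only its square root, and the pair can be polynomially faster than the best use of either circuit. When the distortion is a fixed unknown linear map, we find the rate for every $\rho=\cos^2\theta$, up to logarithms and constants depending on $\theta$: delay costs $K^{\theta/\pi}$ until the anchor stops helping. The lower bounds cover all randomized algorithms, even if the anchor returns a full gradient at every step. The matching algorithms need only occasional anchor messages, each containing one norm and one sign per dimension, taken in shared random directions.

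## 1 Introduction

Compressing pipeline traffic makes a training step cheap but corrupts its gradient. Ramasinghe et al. (2026) respond with two circuits: a compressed one takes the steps, while an uncompressed anchor supplies late guidance. COMPASS (Anonymous, 2027) adds a learned activation basis and weight forecasting, and reports that signs alone make useful anchor messages.

The convergence bound for COMPASS assumes that the delayed signs are mostly correct. It therefore leaves the design's main questions open. Can two circuits do better than the better of the two? How much does delay cost when the anchor is used optimally? Is anything lost by returning only signs?

We answer these questions for smooth, strongly convex objectives, with exact anchor gradients and relative errors in the fast gradients. Let $\rho$ measure the gradient energy that survives compression. Alone, the anchor needs about $K\sqrt\kappa$ steps to halve the error, and a heavily compressed fast circuit needs about $\kappa/\rho$. For $1/\rho\le K\le\kappa/\rho$, the pair needs only $O(\sqrt{K\kappa/\rho})$. Our method uses the fast circuit for descent and the anchor for momentum. It makes no assumption about the agreement of old and current gradients.

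Our main contribution is a lower bound against both circuits at once. It shows that this rate is optimal under heavy compression, whatever correction or forecast an algorithm uses. A second construction gives a price of $K^{\theta/\pi}$, up to a logarithm, at every error angle $\theta$ and for delays short enough that the anchor helps. We match it, up to logarithms and constants depending on $\theta$, when the distortion is linear. For arbitrary errors and moderate compression, a gap remains between the exponents $\theta/\pi$ and $1/2$.

## 2 Related Work

**Delayed gradients.** With only delayed exact gradients, the optimization term grows linearly in the delay (Woodworth et al., 2018; Arjevani et al., 2020). Error feedback handles compression when the sender knows what it discarded (Stich & Karimireddy, 2019). A fast circuit never computes the exact gradient, so it lacks that residual.

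**Relative gradient error.** Vasin et al. (2025) and Tyurin et al. (2026) give accelerated methods for a single relatively inexact oracle. The closest lower bound is due to Vasin & Gasnikov (2026), who use potential theory to rule out the classical accelerated rate at any fixed relative error. The endpoint $K=\infty$ of our theorems belongs to this line of work. Our contribution is the dependence on $K$, for which we know no earlier matching bounds.

**Cheap and expensive oracles.** Kovalev et al. (2022) and Chayti & Karimireddy (2024) combine expensive gradients with those of a proxy function under Hessian similarity. Our fast gradients need not come from any function, and their errors need not be continuous.

**Techniques.** The outer loop follows accelerated proximal methods (Monteiro & Svaiter, 2013) and linear coupling (Allen-Zhu & Orecchia, 2017). The basic inner loop is an iteration of Halpern (1967). The constant-phase filter for linear distortion goes back to Bode (1945), and Yarotsky (2025) uses related power-law memory for SGD. We analyze it with the weighted off-by-one inequality of Lessard et al. (2016). Our lower bound uses a Bernstein–Walsh argument along a complex curve. Its reduction to polynomials is in the spirit of Nemirovski (1992) and Chewi et al. (2023).

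## 3 Preliminaries: A Two-Circuit Oracle

Let $F:\mathbb R^d\to\mathbb R$ be $L$-smooth and $\mu$-strongly convex. Write $\kappa=L/\mu$ and $\Delta(w)=F(w)-\min F$.

At step $t$, an algorithm may submit one point to each circuit. These points may depend arbitrarily on earlier answers and on random coins. The fast answer is usable from step $t+1$. The anchor's answer, the exact gradient, is usable from step $t+K$, where $K\ge1$ is an integer. The output after $T$ steps may use everything available at step $T+1$.

The fast answer $g$ at $w$ has *retention* $\rho\in(0,1)$:

$$\|g-\nabla F(w)\|^2\le(1-\rho)\|\nabla F(w)\|^2. \tag{1}$$

An orthogonal projection that keeps a fraction $\rho$ of the gradient energy satisfies (1). We put $\rho=\cos^2\theta$ with $0<\theta<\pi/2$, so $\theta$ bounds the angle between $g$ and the gradient. In general the errors may be chosen adaptively. A *linear codec* is the special case $g=P\nabla F(w)$, for a fixed unknown matrix with $\|P-I\|\le\sin\theta$.

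Let $T_{\rm gen}$ be the fewest steps in which a randomized algorithm guarantees $\mathbb E\Delta(w)\le\varepsilon\Delta(0)$, for all dimensions, objectives and fast answers obeying (1). Define $T_{\rm lin}\le T_{\rm gen}$ in the same way for linear codecs. The parameters $L,\mu,\rho,K$ are known.

By smoothness and (1), the step $w^+=w-g/L$ satisfies

$$\mathbb E[F(w^+)\mid\text{past}]\le F(w)-\frac{\rho}{2L}\|\nabla F(w)\|^2+\sigma \tag{2}$$

with $\sigma=0$. Our basic method needs only (2), for any step rule and any $\sigma\ge0$. The one-step inequality in the COMPASS analysis has this form, with $\sigma$ collecting bias and minibatch noise.

## 4 Method

### 4.1 Momentum from the Anchor

A $(\Gamma,b)$-*round* takes a point $y$ and returns a random pair $(x,\hat v)$. We require that some affine function $\ell\le F$ with slope $\mathbb E\hat v$ satisfy

$$\mathbb EF(x)+\Gamma\,\mathbb E\|\hat v\|^2\le\ell(y)+b, \tag{3}$$

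with expectations conditional on the past. Starting from $z_0=w_0$, and with $\tau_k=2/(k+1)$, we iterate

$$y_k=(1-\tau_k)w_{k-1}+\tau_kz_{k-1},\qquad (w_k,\hat v_k)=\mathrm{round}(y_k),\qquad z_k=z_{k-1}-\Gamma k\,\hat v_k. \tag{4}$$

After $M=\lceil2/\sqrt{\mu\Gamma}\rceil$ rounds, we restart from $w_M$.

### 4.2 Sign Messages

The circuits share fresh standard Gaussian vectors $\xi_1,\dots,\xi_d$. To report a gradient $v$, the anchor sends $\|v\|$ and the signs of $\langle\xi_i,v\rangle$. The receiver forms the standard one-bit estimate

$$\mathcal Q(v)=\sqrt{\pi/2}\,\frac{\|v\|}{d}\sum_{i=1}^d\operatorname{sign}\langle\xi_i,v\rangle\,\xi_i .$$

The summands are independent, and $\mathbb E[\operatorname{sign}\langle\xi,v\rangle\xi]=\sqrt{2/\pi}\,v/\|v\|$ for $v\ne0$. Hence

$$\mathbb E\mathcal Q(v)=v,\qquad \mathbb E\|\mathcal Q(v)\|^2\le(1+\pi/2)\|v\|^2\le3\|v\|^2. \tag{5}$$

### 4.3 Tethered Fast Steps

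Given $y$, set $x_1=y$ and take $K$ fast steps, pulling each result back toward $y$:

$$x_t=(1-\tau_t)x_{t-1}^++\tau_ty,\qquad t=2,\dots,K. \tag{6}$$

Here $x_t^+$ is the fast step from $x_t$. Then draw $I$ uniformly from $\{1,\dots,K\}$, send $x_I$ to the anchor, and return

$$x=x_K^+,\qquad \hat v=\frac{2I}{K+1}\,\mathcal Q(\nabla F(x_I)).$$

The round takes $2K$ steps and uses one anchor message. The tether makes old tangent planes informative at $y$, which is all that (3) requires.

### 4.4 Extension to Linear Codecs

A linear codec permits momentum inside a round. Rescale so that $L=1$, fix an integer $N\ge2$, and set

$$\beta=\frac{2\theta}{\pi},\quad \alpha=2-\beta,\quad q=1-\frac1N,\quad r=q^2,\quad \lambda=\frac7{1-\sin\theta},\quad \eta=\frac1{16\lambda^2}.$$

Define $k_j$ by $\sum_jk_j\zeta^j=(1-r\zeta)^{\beta-1}$, so that $0\le k_j\le r^j$. With $x_0=y$ and fast answers $g_t$ at $x_t$, iterate

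$$x_{t+1}-y=r(x_t-y)-\eta\Big(\lambda g_t+\sum_{s=0}^tk_{t-s}g_s\Big). \tag{7}$$

After $O_\theta(N\log N)$ steps, return the last iterate $x$ and $\hat v=\mathcal Q(\nabla F(x))$.

## 5 Analysis

Appendix A proves the upper bounds and Appendix B the lower bounds. Constants $c,C>0$ are absolute unless they carry a subscript.

**Proposition 1.** *Suppose the fast step satisfies (2) and $K\le\kappa/\rho$. For $0<\varepsilon<1$, iteration (4) with tethered rounds reaches*

$$\mathbb E\Delta(w)\le\varepsilon\Delta(0)+22\,\sigma\sqrt{K\kappa/\rho}$$

*within $22\sqrt{K\kappa/\rho}\,\lceil\log_2(1/\varepsilon)\rceil$ steps.*

**Theorem 2 (Heavy compression).** *Let $\kappa\ge120$ and $\varepsilon\le1/4$, and put*

$$R=\min\{K\sqrt\kappa,\ \sqrt{K\kappa/\rho},\ \kappa/\rho\},\qquad n=\max\{1,\min\{\rho K,\kappa\}\}.$$

*For every $\rho$, we have $T_{\rm gen}\le CR\ln(1/\varepsilon)$. If $\rho\log_2^2(2n)\le1/144$, then also*

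$$T_{\rm gen}\ge T_{\rm lin}\ge cR\ln(1/\varepsilon).$$

Since $n\le K$, the condition in the abstract is sufficient.

**Theorem 3 (Linear codecs).** *Let $\kappa\ge120$ and $\varepsilon\le1/4$. For every $\theta\in(0,\pi/2)$, put $\alpha=2-2\theta/\pi$ and $\bar K=\min\{K,\kappa^{1/\alpha}\}$. Then*

$$c\,\frac{\sqrt\kappa\,\bar K^{\theta/\pi}}{\ln(e\bar K)}\ \le\ \frac{T_{\rm lin}}{\ln(1/\varepsilon)}\ \le\ C_\theta\sqrt\kappa\,\bar K^{\theta/\pi}\ln(e\bar K).$$

Both lower bounds hold for quadratic objectives, in dimension polynomial in the number of steps. Both upper bounds use the anchor only through $\mathcal Q$.

Three consequences follow. First, the circuits are worth more together than apart. Suppose $\rho\log_2^2(2\kappa)\le1/144$ and $K=\lceil\sqrt\kappa/\rho\rceil$. Each circuit alone needs order $\kappa/\rho$ steps per halving, by Theorem 2 with $\rho\to0$ or $K\to\infty$. Together they need order $\kappa^{3/4}/\rho$.

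Second, under heavy compression the product $\rho K$ decides what the design can gain. If $\rho K\le1$, the fast circuit improves on the anchor by at most a constant factor. For $1\le\rho K\le\kappa$, the optimal speedup over the anchor has order $\sqrt{\rho K}$. If the delay is comparable to the compression ratio, a codec must therefore retain much more gradient energy than the fraction of values it sends.

Third, in the setting of Theorem 2, richer anchor messages gain at most a constant. The lower bound allows a full gradient at every step, evaluated at any forecast point. The upper bound uses at most one sign message per $K$ steps.

## 6 Conclusion

For smooth, strongly convex objectives, heavily compressed fast gradients reduce the price of an anchor's delay from $K$ to $\sqrt{K/\rho}$ throughout $1/\rho\le K\le\kappa/\rho$, and no algorithm does better. For a linear codec at a fixed angle, the exponent of the delay is $\theta/\pi$ until the anchor stops helping.

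The analysis assumes exact anchor gradients and exact transfer of weights to the anchor. Its signs use random directions, whereas COMPASS uses coordinates. We do not show that the floor in Proposition 1 is optimal, and we do not treat nonconvex objectives, AdamW or RLVR. The exact exponent for arbitrary errors at a fixed angle remains open. We report no experiments.

## 7 AI Use Statement

An AI system wrote this paper and its proofs. They have not been machine-checked.

## A Upper Bounds

### A.1 Lemmas

**Lemma 4 (Outer loop).** *With $(\Gamma,b)$-rounds, iteration (4) gives $\mathbb E\Delta(w_M)\le\Delta(w_0)/2+Mb$.*

*Proof.* Let $w^\star$ be the minimizer, $a_k=\Gamma k$ and $A_k=\Gamma k(k+1)/2$. Condition on the past before round $k$. Since $\tau_k=a_k/A_k$ and $\ell\le F$ is affine,

$$A_k\ell(y_k)\le A_{k-1}F(w_{k-1})+a_kF(w^\star)+a_k\langle\mathbb E\hat v_k,z_{k-1}-w^\star\rangle.$$

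The update of $z$ gives

$$\tfrac12\mathbb E\|z_k-w^\star\|^2=\tfrac12\|z_{k-1}-w^\star\|^2-a_k\langle\mathbb E\hat v_k,z_{k-1}-w^\star\rangle+\tfrac12a_k^2\,\mathbb E\|\hat v_k\|^2.$$

We have $a_k^2/2\le\Gamma A_k$. By (3), the quantity $A_k\Delta(w_k)+\frac12\|z_k-w^\star\|^2$ therefore increases in expectation by at most $A_kb$. Summing and using strong convexity,

$$\mathbb E\Delta(w_M)\le\frac{\|w_0-w^\star\|^2}{\Gamma M^2}+Mb\le\frac{2\Delta(w_0)}{\mu\Gamma M^2}+Mb.$$

The choice of $M$ finishes the proof. □

**Lemma 5 (Tethered round).** *Under (2), Section 4.3 gives a $(\rho K/(24L),\ \sigma K)$-round.*

*Proof.* Let $v_t=\nabla F(x_t)$, let $\ell_t$ be the tangent plane at $x_t$, and let $B_t=t(t+1)/2$. By (6) and convexity,

$$B_tF(x_t)=B_t\ell_t(x_t)\le B_{t-1}F(x_{t-1}^+)+t\,\ell_t(y).$$

For $t=1$, the first term on the right is absent. Apply (2), take expectations and sum over $t$. With $\ell=\mathbb E\sum_t(t/B_K)\ell_t$, we obtain

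$$\mathbb EF(x_K^+)\le\ell(y)-\frac{\rho}{2LB_K}\sum_tB_t\,\mathbb E\|v_t\|^2+\frac{K+2}{3}\sigma.$$

The function $\ell$ is affine and lies below $F$. Since $\hat v=(KI/B_K)\mathcal Q(v_I)$, equation (5) shows that its slope is $\mathbb E\hat v$, and that

$$\mathbb E\|\hat v\|^2\le\frac{3K}{B_K^2}\sum_tt^2\,\mathbb E\|v_t\|^2\le\frac{6K}{B_K^2}\sum_tB_t\,\mathbb E\|v_t\|^2.$$

Thus (3) holds with $\Gamma=\rho B_K/(12LK)\ge\rho K/(24L)$. □

**Lemma 6 (Linear-codec round).** *Let $L=1$. After $\lceil C_\theta N\ln N\rceil$ steps of (7) with a linear codec, the iterate $x$ satisfies*

$$\langle\nabla F(x),y-x\rangle\ge\Gamma_0\|\nabla F(x)\|^2,\qquad \Gamma_0=c_\theta N^\alpha.$$

*Proof.* Write $\delta=\sin\theta$ and $\Lambda=\eta(\lambda+(1-r)^{\beta-1})/(1-r)$. Since $1/N\le1-r\le2/N$, we have $\eta N^\alpha/4\le\Lambda\le N^2$.

*Equilibrium.* The map $x\mapsto\nabla F(x)+\Lambda^{-1}P^{-1}(x-y)$ is continuous and strongly monotone, so it has a zero $\bar x$. With $\bar v=\nabla F(\bar x)$, we get $y-\bar x=\Lambda P\bar v$. Hence

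$$\langle\bar v,y-\bar x\rangle\ge(1-\delta)\Lambda\|\bar v\|^2,\qquad \|y-\bar x\|\le2\Lambda\|\bar v\|. \tag{8}$$

Put $e_t=x_t-\bar x$ and $u_t=\nabla F(x_t)-\bar v$, with $e_{-1}=u_{-1}=0$. Subtracting the equilibrium equation from (7) gives

$$e_t-re_{t-1}=-\eta P\Big(\lambda u_{t-1}+\sum_{s=0}^{t-1}k_{t-1-s}u_s\Big)+\phi_t. \tag{9}$$

Here $\phi_0=\Lambda P\bar v$, and $\phi_t=\eta(\sum_{j\ge t}k_j)P\bar v$ for $t\ge1$. In both cases $\|\phi_t\|\le2N^2r^t\|\bar v\|$.

*Convexity.* The function $G(e)=F(\bar x+e)-F(\bar x)-\langle\bar v,e\rangle$ is convex and $1$-smooth, with minimum $G(0)=0$. For two points $e,e'$ with gradients $u,u'$, it satisfies the standard inequality

$$G(e')\ge G(e)+\langle u,e'-e\rangle+\tfrac12\|u'-u\|^2.$$

In terms of $\psi=G(e)-\frac12\|u\|^2\ge0$, this reads $\psi-\psi'\le\langle u,(e-u)-(e'-u')\rangle$. Apply it at $e=e_t$, with weight $r$ for $e'=e_{t-1}$ and weight $1-r$ for $e'=0$:

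$$\psi_t-r\psi_{t-1}\le\langle u_t,\ e_t-re_{t-1}-u_t+ru_{t-1}\rangle.$$

Multiply by $r^{-t}$ and sum over $0\le t\le T$. The left side telescopes to a nonnegative number. Let $U_t=q^{-t}u_t$ on this range, and $U_t=0$ elsewhere. Substituting (9) gives

$$\langle U,\mathcal LU\rangle\le\sum_t\langle U_t,q^{-t}\phi_t\rangle, \tag{10}$$

where $\mathcal L$ is the causal convolution with symbol

$$1-q\zeta+\eta'\zeta(\lambda+\hat k)P,\qquad \hat k=(1-q\zeta)^{\beta-1},\quad \eta'=\eta/q.$$

*Positivity.* Let $|\zeta|=1$ and $m=|1-\zeta|$. For a complex unit vector $a$, the number $\chi=a^*Pa$ satisfies $|\chi-1|\le\delta$, so $|\arg\chi|\le\theta$. Also $|\arg\hat k|\le(1-\beta)\pi/2=\pi/2-\theta$. Therefore $\operatorname{Re}(\hat k\chi)\ge0$.

From $|1-q\zeta|^2\ge m^2/2$, we get $m|\hat k|\le2\sqrt2$. Writing $\zeta=1+(\zeta-1)$ and using $|\chi|\le2$,

$$\operatorname{Re}[\zeta(\lambda+\hat k)\chi]\ge\lambda(1-\delta)-2\lambda m-6=1-2\lambda m.$$

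Moreover, $\operatorname{Re}(1-q\zeta)\ge m^2/4$ and $\eta\le\eta'\le1/(8\lambda^2)$. The Hermitian part of the symbol is thus at least

$$m^2/4+\eta'(1-2\lambda m)\ge\eta'-4\lambda^2\eta'^2\ge\eta/2.$$

Parseval's identity and (10) now give $\|U\|\le(4/\eta)N^{5/2}\|\bar v\|$. Substitute this into (9), and use $\sum_jk_jq^{-j}\le N$ and $\sum_j(r/q)^j=N$. We obtain

$$\|u_T\|+\|e_T\|\le C_\theta N^5q^T\|\bar v\|.$$

For $T=\lceil C'_\theta N\ln N\rceil$, the right side is at most any prescribed $\theta$-dependent multiple of $\|\bar v\|$. By (8), we then have $\langle\nabla F(x_T),y-x_T\rangle\ge\frac12(1-\delta)\Lambda\|\nabla F(x_T)\|^2$. □

### A.2 Main Results

*Proof of Proposition 1.* Lemma 5 and $K\le\kappa/\rho$ give $M\le11\sqrt{\kappa/(\rho K)}$. Each restart cycle takes $2KM$ steps. By Lemma 4, after $j$ cycles the expected gap is at most $2^{-j}\Delta(0)+2MK\sigma$. □

*Upper bound in Theorem 2.* Proposition 1 handles $1/\rho\le K\le\kappa/\rho$. For larger $K$, use fast steps alone. By (2) and strong convexity, each multiplies the gap by at most $1-\rho/\kappa$.

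For smaller $K$, use the anchor alone, with $\hat v=\mathcal Q(\nabla F(y))$ and $x=y-\hat v/(3L)$. Smoothness and (5) give

$$\mathbb EF(x)\le F(y)-\frac{\|\nabla F(y)\|^2}{6L}\le F(y)-\frac{\mathbb E\|\hat v\|^2}{18L}.$$

This is a $(1/(18L),0)$-round of length $K$, so Lemma 4 gives $O(K\sqrt\kappa)$ steps per halving. □

*Upper bound in Theorem 3.* Normalize $L=1$. If $K\le\kappa^{1/\alpha}$, take $N=\max\{K,2\}$. Lemma 6 and (5) give a $(\Gamma_0/3,0)$-round, with $\ell$ the tangent plane at $x$. It lasts $O_\theta(K\ln(eK))$ steps. Lemma 4 needs $O_\theta(\sqrt{\kappa/K^\alpha})$ rounds per halving, and $1-\alpha/2=\theta/\pi$.

Otherwise, take $N=\Theta_\theta(\kappa^{1/\alpha})$ large enough that $2\mu\Gamma_0\ge1$, and ignore the anchor. Lemma 6 and convexity give

$$\Delta(x)\le\frac{\|\nabla F(x)\|^2}{2\mu}\le\langle\nabla F(x),y-x\rangle\le\Delta(y)-\Delta(x).$$

Each run of (7) therefore halves the gap. Its length has the required order, since $\kappa^{1/\alpha}=\sqrt\kappa\,(\kappa^{1/\alpha})^{\theta/\pi}$. □

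## B Lower Bounds

### B.1 Setup

On a quadratic with Hessian $H$, the fast circuit applies $PH$ and the anchor applies $H$. In $T$ steps, an algorithm can compose the first operator $T$ times, but the second only $T/K$ times. We realize both as multiplication by rational functions, and measure progress through their poles. The constructions give the anchor's function all the poles that permit rapid progress.

A pair $(f,h)$ of real rational functions, bounded at infinity and without poles on the imaginary axis, is *admissible* if:

1. On the imaginary axis, $h$ is real and positive, $\sup h\le\kappa\inf h$, and $|f/h-1|\le\sin\theta$.
2. For some $s_0>0$, we have $f(s_0)=h(s_0)=0$.
3. In $\operatorname{Re}s>0$, the only pole of $f$ is a simple pole $\Omega$, and the poles of $h$ are simple and lie in a finite set $\mathcal A$. All these points are real and at least $2s_0$.

### B.2 Lemmas

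**Lemma 7 (Reduction to polynomials).** *Let $H,P$ be commuting operators on a real Hilbert space. Suppose $H$ is symmetric with spectrum in $[\mu,L]$, and $\|P-I\|\le\sin\theta$. Fix $x^\star\ne0$, write $\|x\|_H^2=\langle x,Hx\rangle$, and let*

$$S_t=\operatorname{span}\{(PH)^iH^jx^\star:\ i,j\ge0,\ 1\le i+Kj\le t\}.$$

*For every randomized $T$-step algorithm, some quadratic objective with a linear codec, in dimension $O(T^5)$, satisfies*

$$\frac{\mathbb E\Delta(w)}{\Delta(0)}\ge\frac12\min_{x\in S_T}\frac{\|x-x^\star\|_H^2}{\|x^\star\|_H^2}.$$

*Proof.* Let $V=\operatorname{span}\{P^iH^jx^\star:0\le i,j\le T\}$ and $D=\dim V$. Replace $H$ and $P$ by their compressions to $V$, keeping the spaces $S_t$. The operator bounds are preserved. For $x\in S_t$ with $t<T$, the vectors $H(x-x^\star)$ and $PH(x-x^\star)$ lie in $V$ and so are unchanged. They belong to $S_{t+K}$ and $S_{t+1}$, respectively.

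Put $m=2(2T+1)D$ and identify $\mathbb R^d$ with $V\otimes\mathbb R^m$. For a Haar-random orthogonal matrix $O$, take the objective and codec

$$F(w)=\tfrac12\|Ow-x^\star\otimes e_1\|^2_{H\otimes I},\qquad O^\top(P\otimes I)O.$$

We reveal $O$ gradually. Let $E$ be the span of the points submitted and the answers delivered so far. Conditional on the history and on $O|_E$, the map $O:E^\perp\to(OE)^\perp$ is a uniform isometry. This remains true after either of the following operations.

- Delivering an answer reveals $O^\top u$, for a vector $u$ determined by data already revealed.
- Submitting a point reveals its image. If the point lies outside $E$, the new unit direction has a uniform image in the sphere of $(OE)^\perp$.

We generate each such uniform image by projecting and normalizing the next unused vector among independent standard Gaussians $G_1,\dots,G_{2T+1}\in V\otimes\mathbb R^m$. The output counts as a final submission.

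View each $G_i$ as a $D\times m$ matrix, and let $\mathcal R\subset\mathbb R^m$ be the span of all their rows. Then $\mathcal R$ is a uniform subspace of dimension $m/2$. The space $V\otimes\mathcal R$ contains every $G_i$ and is invariant under both operators. Put

$$\mathcal W_t=S_t\otimes e_1+V\otimes\mathcal R.$$

We claim that $OE\subset\mathcal W_t$ just before step $t+1$. This is clear for $t=0$. If it holds at $t$, the points submitted at step $t+1$ also have images in $\mathcal W_t$. The fast answer then has its image in $\mathcal W_{t+1}$. The anchor's answer, if it arrives within the horizon, has its image in $\mathcal W_{t+K}$ and is delivered just before step $t+K+1$. The claim follows by induction.

The output thus satisfies $Ow\in x\otimes e_1+V\otimes\mathcal R$ for some $x\in S_T$. Let $\Pi$ project onto $\mathcal R^\perp$. The projection $I\otimes\Pi$ commutes with $H\otimes I$, so

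$$\Delta(w)\ge\tfrac12\|x-x^\star\|_H^2\,\|\Pi e_1\|^2.$$

Finally, $\mathbb E\|\Pi e_1\|^2=1/2$ and $\Delta(0)=\frac12\|x^\star\|_H^2$. Some fixed $O$ is at least as hard as the average. □

**Lemma 8 (Cost of the poles).** *If an admissible pair exists and $\varepsilon\le1/4$, then*

$$T_{\rm lin}\ge\frac{\ln(1/\varepsilon)}{12s_0Y},\qquad Y=\frac1\Omega+\frac1K\sum_{a\in\mathcal A}\frac1a.$$

*Proof.* Scale $f$ and $h$ by a common factor so that $h\in[\mu,L]$ on the imaginary axis. Give that axis the Poisson probability measure

$$d\nu=\frac{s_0\,d\omega}{\pi(s_0^2+\omega^2)}.$$

Use the real Hilbert space of functions $x\in L^2(\nu)$ with $x(-i\omega)=\overline{x(i\omega)}$. Let $H$ and $P$ multiply by $h$ and $f/h$, and let $x^\star=h^{-1/2}$. Then $\|x^\star\|_H=1$. For $x\in S_T$,

$$\|x-x^\star\|_H^2=\int|p(f,h)|^2\,d\nu,$$

where $p$ is a polynomial with $p(0,0)=1$ whose monomials $f^ih^j$ satisfy $i+Kj\le T$. Define

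$$\Psi(s)=\Big(\frac{\Omega-s}{\Omega+s}\Big)^T\prod_{a\in\mathcal A}\Big(\frac{a-s}{a+s}\Big)^{\lfloor T/K\rfloor}.$$

The product $\Psi\,p(f,h)$ is bounded and analytic in the right half-plane. Its value at $s_0$ is $\Psi(s_0)$, and $|\Psi|=1$ on the axis. The Poisson formula and Cauchy–Schwarz give

$$\int|p(f,h)|^2\,d\nu\ge\Psi(s_0)^2\ge e^{-6s_0TY}.$$

Here we used $(1-u)/(1+u)\ge e^{-3u}$ for $0\le u\le1/2$. By Lemma 7, accuracy $\varepsilon$ requires $6s_0TY\ge\ln(1/(2\varepsilon))\ge\frac12\ln(1/\varepsilon)$. □

### B.3 Main Results

In both constructions, $Z$ is a nonnegative constant plus a positive combination of functions $1/(s+a)$ with $a\ge1$. We write

$$Z_{\rm e}(s)=\tfrac12(Z(s)+Z(-s)),$$

which equals $\operatorname{Re}Z$ on the imaginary axis. For $\omega\ge0$, we put $X=-\operatorname{Im}Z(i\omega)/\operatorname{Re}Z(i\omega)\ge0$. Negative $\omega$ follow by conjugation.

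Partial fractions show that $Z_{\rm e}(i\omega)$ is nonincreasing in $\omega\ge0$. They also show that $(s_0^2+\omega^2)Z_{\rm e}(i\omega)$ is nondecreasing when $s_0\le1$.

*Lower bound in Theorem 2.* Let $2^J$ be the largest power of two not exceeding $\max\{1,\min\{\rho K,\kappa/8\}\}$. Then $n/16\le2^J\le n$. Set

$$\gamma=12\sqrt\rho,\qquad a_j=\frac{2^j}{\gamma},\qquad \Omega=\frac{2^J}{4\rho},\qquad s_0=\sqrt{\frac{2^{J+1}}{\kappa}}\le\frac12.$$

The hypothesis on $\rho$ gives $\gamma\le1$ and $\gamma J\le1$. Define

$$Z(s)=\frac1{s+1}+\gamma\sum_{j=1}^J\frac1{s+a_j},\qquad h=(s_0^2-s^2)Z_{\rm e},\qquad f=\frac{\rho(s_0^2-s^2)Z}{1-s/\Omega}.$$

Both functions are bounded at infinity. Conditions 2 and 3 hold with $\mathcal A=\{1,a_1,\dots,a_J\}$. On the axis, $h$ increases from at least $s_0^2$ to $1+\gamma\sum_ja_j\le2^{J+1}$. Its ratio of extremes is therefore at most $\kappa$.

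It remains to check retention. With $u=\omega/\Omega$, we have $f/h=\rho(1-iX)/(1-iu)$. Expanding shows that $|f/h-1|^2\le1-\rho$ is equivalent to

$$\rho X^2-2Xu+u^2\le1-\rho. \tag{11}$$

All of $1,a_1,\dots,a_J$ are at most $\Omega$, so $X\ge u$ and $u^2\le Xu$. Thus (11) follows once we show $X\le\max\{\tan\theta,\ u/\rho\}$.

We have

$$-(1+\omega^2)\operatorname{Im}Z\le(1+\gamma J)\omega\le2\omega,\qquad (1+\omega^2)\operatorname{Re}Z\ge\min\{\gamma\omega/4,\ 2^{J-1}\}.$$

For the second inequality, take the largest $j$ with $a_j\le\omega$. Its term contributes at least $2^{j-1}$, and either $j=J$ or $2^{j+1}>\gamma\omega$. If there is no such $j$, the term $1/(s+1)$ contributes $1$, which suffices. Consequently,

$$X\le\max\{8/\gamma,\ 4\omega/2^J\}\le\max\{\tan\theta,\ u/\rho\},$$

because $8/\gamma=2/(3\sqrt\rho)\le\sqrt{(1-\rho)/\rho}$. The pair is admissible.

Since $\sum_{a\in\mathcal A}1/a\le2$, Lemma 8 gives

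$$T_{\rm lin}\ge c\sqrt{\kappa/n}\,\min\{n/\rho,\ K\}\ln(1/\varepsilon).$$

The coefficient $\sqrt{\kappa/n}\min\{n/\rho,K\}$ equals $R$ in each of the ranges $\rho K\le1$, $1\le\rho K\le\kappa$ and $\rho K\ge\kappa$. □

*Lower bound in Theorem 3.* Let $\beta=2\theta/\pi$, and set

$$N=\min\{K,\lfloor(\kappa/120)^{1/\alpha}\rfloor\},\qquad s_0=\sqrt{30N^\alpha/\kappa}\le\tfrac12.$$

Then $\bar K/240\le N\le\bar K$. Define

$$Z(s)=\prod_{j=1}^{N-1}\frac{1+s/(j+\beta)}{1+s/j},\qquad h=\frac{(s_0^2-s^2)Z_{\rm e}}{1-s^2/N^2},\qquad f=\frac{\rho(s_0^2-s^2)Z}{1-s^2/N^2}.$$

The zeros and poles of $Z$ interlace, so it has the partial-fraction form described above. Conditions 2 and 3 hold with $\Omega=N$ and $\mathcal A=\{1,\dots,N\}$.

For $\omega>0$, the phase lag of $Z$ is

$$-\arg Z(i\omega)=\sum_{j=1}^{N-1}\int_j^{j+\beta}\frac{\omega\,dt}{t^2+\omega^2}\le\beta\int_0^\infty\frac{\omega\,dt}{t^2+\omega^2}=\theta.$$

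The inequality holds because the integrand decreases, so its mean on $[j,j+\beta]$ is at most its mean on $[j+\beta-1,j+\beta]$. Hence $X\le\tan\theta$. Since $f/h=\rho(1-iX)$,

$$|f/h-1|^2\le(1-\rho)^2+\rho^2\tan^2\theta=1-\rho.$$

We next bound $h$. From $Z(\infty)=\prod_{j<N}j/(j+\beta)$, we get $1/N\le Z(\infty)\le eN^{-\beta}$. Also,

$$|Z(iN)|\le Z(\infty)(1+1/N)^{N-1}\le e^2N^{-\beta}.$$

For $0\le\omega\le N$, monotonicity of $(s_0^2+\omega^2)Z_{\rm e}(i\omega)$ and $Z(0)=1$ give

$$s_0^2/2\le h\le2e^2N^\alpha.$$

For $\omega\ge N$, the factor $(s_0^2+\omega^2)/(1+\omega^2/N^2)$ lies in $[N^2/2,N^2]$, and $Z_{\rm e}$ lies in $[1/N,e^2N^{-\beta}]$. The same bounds on $h$ follow. Its ratio of extremes is at most $30N^\alpha/s_0^2=\kappa$, so the pair is admissible.

Because $N\le K$, we have $Y\le2\ln(eN)/N$. Lemma 8 now gives

$$T_{\rm lin}\ge c\,\frac{\sqrt\kappa\,N^{1-\alpha/2}}{\ln(eN)}\ln\frac1\varepsilon.$$

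The result follows from $1-\alpha/2=\theta/\pi$ and $\bar K/240\le N\le\bar K$. □
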